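# Almost Every Gaussian-Delay Interpose PUF Has Threshold Degree Θ(n)

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee, Mukhopadhyay and Hazra model the Interpose PUF by a Linear Threshold Function (LTF) on a fixed tensor power of the parity vector, and treat the interpose bit as noise. We determine how much can be gained by raising the order of the tensor. We assume a fixed number of arbiter chains, independent Gaussian delays and uniform challenges. When the bit is interposed near the middle, the best LTF of order $d$ for a typical $n$-stage chip has error $2^{-\Theta(d)}$, for all $d$ up to a constant fraction of $n$. For any interpose position, all but an exponentially small fraction of chips need order $\Omega(n)$ to be represented exactly. The same bounds hold for the intersection of two random Gaussian halfspaces. The main tool is a symmetrization theorem for random weights.

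## 1 Introduction

A Physically Unclonable Function (PUF) identifies a chip by its responses to challenges, so it is useful only while those responses are hard to model. The Arbiter PUF is an LTF of the parity vector of its challenge. The XOR of $k$ Arbiter PUFs is an LTF of the $k$-th tensor power of that vector, which exposes it to the Perceptron algorithm [6]. The Interpose PUF (iPUF) [11] inserts the response of one XOR PUF into the challenge of another, which has $k_l$ chains.

Chatterjee, Mukhopadhyay and Hazra [4] apply the Perceptron to the iPUF. They keep the tensor order at $k_l$ and guess the interpose bit, which leaves a residual error. A higher order might be expected to absorb the upper layer and remove this error, as it does for an additional XORed chain.

The least order that represents a function exactly is its *threshold degree*. For the intersection of two majorities, Minsky and Papert [9] showed that it is unbounded, and Sherstov [13] that it is $\Omega(\log n)$. Sherstov also constructed two halfspaces whose intersection has threshold degree $\Omega(n)$ [14, 15]. Lower bounds for arbitrary feature maps that represent a whole class of intersections are given in [2, 3].

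The halfspaces of [14, 15] contain a large block of exactly equal weights, over whose permutations the proofs average. A manufactured chip has no equal weights. Nor is it enough that its delay differences are finely spaced: with weights $1,2,4,\dots$ a halfspace is a decision list, and an intersection of two such halfspaces has threshold degree at most 2.

In this work we prove an $\Omega(n)$ bound for almost every Gaussian-delay iPUF with a fixed number of chains. We also find the optimal error at each order, up to constants in the exponent. To our knowledge, neither result was known for the intersection of two Gaussian halfspaces, which we also cover. The bounds hold however the LTF is trained. They do not restrict attacks that use other hypotheses, such as [16].

## 2 Background

This section fixes the delay model and the hypothesis class. We set $\operatorname{sign}(0)=1$ and write $|\cdot|$ for the Euclidean norm.

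### 2.1 Physically Unclonable Functions

#### 2.1.1 Arbiter PUF and XOR Arbiter PUF

The parity vector of a challenge $(c_1,\dots,c_n)\in\{-1,1\}^n$ has entries $x_l=c_l\cdots c_n$ and $x_{n+1}=1$. This map permutes the cube, so we regard responses as functions of $x\in\{-1,1\}^n$.

An Arbiter PUF, or *chain*, returns $\operatorname{sign}(\sum_{l\le n+1}w_lx_l)$. Suppose its path delays are independent and identically distributed Gaussians. By Equations 4 and 6 of [4], the weights are then independent centred Gaussians. After scaling, the first and last have variance $1/2$ and the others have variance 1. We call such a chain *Gaussian*.

A $k$-XOR PUF returns the product of the responses of $k$ chains.

#### 2.1.2 Interpose PUF

A $(k_u,k_l)$-iPUF has $k_u$ upper chains, with delay differences $U_j(x)$. Their XOR $s$ is inserted at position $t\in\{1,\dots,n+1\}$ of the challenge. The $k_l$ lower chains then see the parity vector $(sx_1,\dots,sx_t,x_t,\dots,x_{n+1})$. Hence the response is

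$$f(x)=\prod_{j=1}^{k_l}\operatorname{sign}\big(sA_j(x)+B_j(x)\big),\qquad s=\prod_{j=1}^{k_u}\operatorname{sign}U_j(x),\tag{1}$$

where $A_j$ is a linear form in $x_1,\dots,x_t$ and $B_j$ is a linear form in $x_t,\dots,x_{n+1}$.

The iPUF is *Gaussian* if its chains are independent and Gaussian. We write $\tau=\min(t,n+2-t)$ for the length of the shorter segment.

### 2.2 Linear threshold functions and Perceptron features

An *LTF of order $d$* is a function $\operatorname{sign}\langle w,(x_1,\dots,x_{n+1})^{\otimes d}\rangle$. Equivalently, it is the sign of a polynomial of degree at most $d$. For uniform $x$, put

$$\operatorname{err}_d(f)=\min_{\deg p\le d}\ \Pr_x[\operatorname{sign}p(x)\ne f(x)].$$

The threshold degree of $f$ is the least $d$ with $\operatorname{err}_d(f)=0$. It is at most $n$. By adding a small constant, we may assume that $p$ has no zero on the cube.

Polynomials on the cube are written in multilinear form, with coefficients $\hat p(S)$ and norm $\|p\|^2=\sum_S|\hat p(S)|^2=\mathbb E|p|^2$.

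Call $\psi:\{-1,1\}^2\to\{-1,1\}$ an *AND pattern* if it takes one of its two values exactly once. Sherstov [13] proved that the intersection of two majorities on disjoint sets of $L$ bits has threshold degree $\Omega(\log L)$. Substituting the two sums of bits, and changing signs if needed, gives the form we use.

**Result [13].** *Let $\psi$ be an AND pattern and let $L$ be odd. If a polynomial $q$ satisfies $\psi(\operatorname{sign}j_1,\operatorname{sign}j_2)\,q(j_1,j_2)>0$ for all odd integers $j_1,j_2\in[-L,L]$, then $\deg q=\Omega(\log L)$.*

### 2.3 PAC Model

A PAC learner receives random challenge-response pairs and must reach error $\epsilon$ with probability $1-\delta$. If its hypothesis is an LTF of order $d$, its error under uniform challenges is at least $\operatorname{err}_d(f)$.

This also applies to the randomized hypothesis of [4]. For each value of the guessed bit it is an LTF of order $k_l$, and its error is the average of the two errors.

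## 3 Limits of the LTF Representation of Interpose PUF

Our main result is the following.

**Theorem 1.** *Fix $k_u,k_l\ge1$. There are constants $c,C>0$ such that the following holds for all large $n$, every position $t$ and every $\delta\in[e^{-cn},1/2]$. With probability at least $1-\delta$, a Gaussian $(k_u,k_l)$-iPUF $f$ satisfies*

$$\Big(\frac{\delta\tau}{n}\Big)^{C}2^{-Cd}\ \le\ \operatorname{err}_d(f)\ \le\ \frac C\delta\,2^{-cd}\qquad\text{for all }0\le d\le cn .$$

*In particular, its threshold degree exceeds $cn$ with probability at least $1-e^{-cn}$.*

First, we study the sets of challenges on which a few random linear forms take prescribed values. Next, we show that a polynomial can be averaged over these sets so that the average is a polynomial in the prescribed values. This embeds majorities of exponential size in any function with an AND-shaped corner. We then show that the interpose bit creates such a corner, and convert the degree bound into an error bound. Finally, we construct an LTF that matches it.

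### 3.1 Level sets of random linear forms

Fix $K\ge2$ and $R\ge1$. Constants in Sections 3.1–3.3 depend only on $K$ and $R$, and $M$ is sufficiently large. Let $W$ be a $K\times M$ matrix whose entries are independent standard Gaussians conditioned to lie in $[-1,1]$.

We use positive constants $a,\kappa,\lambda$, chosen in this order. Put
$$\gamma=2^{-\lceil3\kappa M\rceil},\qquad D=\lfloor\lambda M\rfloor,$$
and let $Q$ be the number of subsets of $\{1,\dots,M\}$ of size at most $2D$. The constant $a$ depends only on $K$ and is fixed in the proof of Lemma 1. We take $\kappa$, and then $\lambda$, so small that

$$(\pi/\gamma)^K\le e^{aM/2},\qquad Q\le\min(e^{aM/2},2^{\kappa M}),\qquad \lambda\le\frac1{16K}.\tag{2}$$

Let $V$ be $W$ with each entry rounded to the nearest multiple of $\gamma$. For $y\in\{-1,1\}^M$, the point $Vy$ lies in $\Lambda=V\mathbf 1+2\gamma\mathbb Z^K$. For $z\in\Lambda$, let $X_z=\{y:Vy=z\}$.

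For $\xi\in\mathbb R^K$ write $\theta=V^{T}\xi$. Fourier inversion over $\mathcal T=[-\frac{\pi}{2\gamma},\frac{\pi}{2\gamma}]^K$ gives, for any function $g$ on the cube,

$$I_z(g):=\Big(\frac\pi\gamma\Big)^K\mathbb E_y\big[g\,\mathbf 1_{X_z}\big]=\int_{\mathcal T}\mathbb E_y\big[g(y)e^{i\langle\theta,y\rangle}\big]\,e^{-i\langle\xi,z\rangle}\,d\xi .\tag{3}$$

Let $\mathcal B\subset\mathcal T$ be the ball $|\xi|\le\rho$, where $\rho=1/(96K^{3/2})$.

**Lemma 1.** *With probability $1-e^{-\Omega(M)}$, both of the following hold.*

*(i) $|V^T\xi|^2\ge M|\xi|^2/4$ for all $\xi$.*

*(ii) For all $z$ and all $g$ of degree at most $2D$, the region $\mathcal T\setminus\mathcal B$ contributes at most $e^{-aM}\sum_S|\hat g(S)|$ to (3) in absolute value.*

*Proof.* The entries of $V$ are independent, symmetric and bounded, with variance above $0.28$. Hoeffding's inequality for the entries of $VV^T$ gives (i).

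Let $v$ be one entry of $V$ and let $\varphi(u)=\mathbb E\cos(2uv)$. For $|u|\le1$,
$$\cos2\le\varphi(u)=1-2\,\mathbb E\sin^2(uv)\le1-u^2/5 .$$
Now let $1\le|u|\le\pi/(2\gamma)$. The sequence $p_r=\Pr[v=r\gamma]$ is unimodal, with maximum at most $0.59\gamma$. Summation by parts gives
$$2|\sin(u\gamma)|\,|\varphi(u)|\le\sum_r|p_r-p_{r-1}|\le1.18\gamma .$$
Since $|\sin(u\gamma)|\ge2\gamma/\pi$, we get $|\varphi(u)|\le0.93$.

Every $\xi\in\mathcal T\setminus\mathcal B$ has a coordinate of size at least $\rho/\sqrt K$. So $\mathbb E\cos^2\theta_j=\frac12(1+\prod_k\varphi(\xi_k))$ is bounded away from 1. Hence $\mathbb E|\cos\theta_j|\le e^{-4a}$ for some $a=a(K)>0$. By (2) and the independence of the columns,

$$\mathbb E\int_{\mathcal T\setminus\mathcal B}\ \sum_{|S|\le2D}\ \prod_{j\notin S}|\cos\theta_j|\,d\xi\ \le\ (\pi/\gamma)^KQ\,e^{-4a(M-2D)}\le e^{-2aM}.$$

By Markov's inequality, the integral is at most $e^{-aM}$ except with probability $e^{-aM}$. This gives (ii), because $|\mathbb E_y[e^{i\langle\theta,y\rangle}\prod_{j\in S}y_j]|\le\prod_{j\notin S}|\cos\theta_j|$. ∎

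### 3.2 Harmonic polynomials

Let $H$ be the space of real multilinear polynomials $h$ of degree at most $D$ that satisfy
$$\sum_jV_{kj}\,\partial_jh=0\qquad(k=1,\dots,K).$$
It contains the constants. Every $h\in H$ satisfies $h(y+V^T\xi)=h(y)$ for all complex $y$ and $\xi$. For a single row of equal weights, these are the harmonic polynomials used on slices of the cube [5].

**Lemma 2.** *On the cube, every polynomial $p$ of degree $d\le D$ can be written as $p(y)=\sum_{|\alpha|\le d}(Vy)^\alpha h_\alpha(y)$, where $\alpha$ runs over multi-indices and $h_\alpha\in H$.*

*Proof.* We use induction on $d$, the case $d=0$ being clear. The operator $\sum_jV_{kj}\partial_j$ maps homogeneous multilinear polynomials of degree $d$ to those of degree $d-1$. Its adjoint sends $g$ to the degree-$d$ part of the multilinear form of $(Vy)_k\,g$.

The common kernel of these $K$ operators is the orthogonal complement of the sum of the ranges of their adjoints. So there are $h\in H$ and $g_1,\dots,g_K$ of degree at most $d-1$ such that $p-h-\sum_k(Vy)_k\,g_k$ has degree at most $d-1$. Apply the induction hypothesis to this remainder and to each $g_k$. ∎

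The next lemma is the main estimate. A level set is an exponentially small part of the cube, and many low-degree polynomials vanish on it. A nonzero harmonic polynomial cannot even be small on it.

**Lemma 3.** *Suppose $V$ satisfies (i) and (ii). There is a constant $b>0$ such that $I_z(h^2)\ge bM^{-K/2}\|h\|^2$ for all $h\in H$ and all $z\in\Lambda$ with $|z|\le2R\sqrt M$.*

*Proof.* Let $\|h\|=1$ and $\xi\in\mathcal B$. Then $|\theta_j|\le\sqrt K|\xi|\le1/2$. Put $u=K^{3/2}M|\xi|^3$ and $\mu_j=i\tan\theta_j$, so that $e^{i\theta_jy_j}=(1+\mu_jy_j)\cos\theta_j$.

Under the complex weight $1+\mu_jy_j$, the variable $y_j-\mu_j$ has mean 0 and second moment $1-\mu_j^2=\cos^{-2}\theta_j$. Expanding $h(y)=\sum_S\partial_Sh(\mu)\prod_{j\in S}(y_j-\mu_j)$ therefore gives

$$\mathbb E_y\big[h^2e^{i\langle\theta,y\rangle}\big]=\sum_{|S|\le D}\omega_S\,\big(\partial_Sh(\mu)\big)^2,\qquad\omega_S=\frac{\prod_{j\notin S}\cos\theta_j}{\prod_{j\in S}\cos\theta_j}.\tag{4}$$

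We first estimate the derivatives. Since $h\in H$, we may replace $\mu$ by $r=\mu-i\theta$. The bound $|\tan\theta_j-\theta_j|\le|\theta_j|^3$ gives $|r|\sqrt D\le u$. By Cauchy–Schwarz, the operator $\partial_r=\sum_jr_j\partial_j$ has norm at most $|r|\sqrt D$ on multilinear polynomials of degree at most $D$.

The numbers $\partial_Sh(r)$ are the coefficients of $h(\cdot+r)=e^{\partial_r}h$, and $\|e^{\partial_r}h-h\|\le e^u-1$. Another application of Cauchy–Schwarz gives

$$\sum_S\big|(\partial_Sh(\mu))^2-\hat h(S)^2\big|\le(e^u-1)(e^u+1)=e^{2u}-1.\tag{5}$$

We next estimate $\omega_S$. Define the quadratic form $q_S(\xi)=\sum_{j\notin S}\theta_j^2-\sum_{j\in S}\theta_j^2$. By (i) and (2),

$$M|\xi|^2/8\le q_S(\xi)\le KM|\xi|^2.\tag{6}$$

Since $|\ln\cos\theta_j+\theta_j^2/2|\le|\theta_j|^3$, we have $|\ln\omega_S+q_S(\xi)/2|\le u$. Together with (4)–(6), this yields

$$\Big|\mathbb E_y\big[h^2e^{i\langle\theta,y\rangle}\big]-\sum_S\hat h(S)^2e^{-q_S(\xi)/2}\Big|\le(e^{3u}-1)\,e^{-M|\xi|^2/16}\le3u\,e^{-M|\xi|^2/32}.$$

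The last step uses $3u\le M|\xi|^2/32$, which holds on $\mathcal B$. The right side has integral $O(M^{-(K+1)/2})$.

For the main term, the Fourier transform of a Gaussian and (6) give, for each $S$,
$$\int_{\mathbb R^K}e^{-q_S(\xi)/2-i\langle\xi,z\rangle}\,d\xi\ \ge\ \Big(\frac{2\pi}{KM}\Big)^{K/2}e^{-16R^2}.$$
Restricting this integral to $\mathcal B$ changes it by $e^{-\Omega(M)}$.

Finally, the coefficients of $h^2$ have absolute sum at most $Q$. By (ii), the region $\mathcal T\setminus\mathcal B$ contributes at most $Qe^{-aM}\le e^{-aM/2}$ to $I_z(h^2)$. Since $\sum_S\hat h(S)^2=1$, the main term dominates for large $M$. ∎

### 3.3 Symmetrization for random weights

We now perturb the uniform distributions on nearby level sets until their harmonic moments agree exactly. Correcting approximate moment matching to exact matching is an idea of Sherstov [14], who applies it to residue classes. On level sets over the reals the full set of moments cannot agree, since $Vy$ itself distinguishes the sets. Lemmas 2 and 3 overcome this obstacle.

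**Theorem 2.** *Suppose $V$ satisfies (i) and (ii), and let $z_*\in\Lambda$ with $|z_*|\le R\sqrt M$. There are probability distributions $\pi_z$ on $X_z$, one for each $z\in\Lambda$ with $\|z-z_*\|_\infty\le2^{-\kappa M}$, with the following property. For every polynomial $p$ of degree $d\le D$, the map $z\mapsto\mathbb E_{\pi_z}p$ agrees with a polynomial of degree at most $d$.*

*Proof.* Let $h\in H$. Splitting (3) into $\mathcal B$ and its complement gives
$$|I_{z_*}(h)-I_z(h)|\le\big(|z-z_*|+2\sqrt Q\,e^{-aM}\big)\|h\|.$$

By Lemma 3, the form $(g,h)\mapsto I_z(gh)$ on $H$ has least eigenvalue at least $bM^{-K/2}$. So there is $g_z\in H$ with
$$I_z(g_zh)=I_{z_*}(h)-I_z(h)\qquad\text{for all }h\in H.$$
By (2), for large $M$ it satisfies
$$\max_y|g_z(y)|\le\sqrt Q\,\|g_z\|\le b^{-1}M^{K/2}\big(\sqrt{KQ}\,2^{-\kappa M}+2Qe^{-aM}\big)<1 .$$

Lemma 3 with $h=1$ shows that $X_z$ is nonempty. Let $\pi_z$ be proportional to $1+g_z$ on $X_z$. Then $\mathbb E_{\pi_z}h=I_{z_*}(h)/I_{z_*}(1)$ for every $h\in H$, independently of $z$. Lemma 2 now gives
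$$\mathbb E_{\pi_z}p=\sum_{|\alpha|\le d}z^\alpha\,\frac{I_{z_*}(h_\alpha)}{I_{z_*}(1)}.\qquad∎$$

Say that $\Phi:\mathbb R^K\to\{-1,1\}$ has a *corner of radius $r$ at $z_0$* if, for some AND pattern $\psi$,
$$\Phi(z_0+u)=\psi(\operatorname{sign}u_1,\operatorname{sign}u_2)\qquad\text{whenever }\|u\|_\infty<r\text{ and }u_1u_2\ne0 .$$

**Theorem 3.** *Fix $K\ge2$. There is $c_0>0$ such that, for all large $N$, a $K\times N$ matrix $G$ of independent standard Gaussians has the following property with probability at least $1-e^{-c_0N}$. For every $\Phi$ with a corner of radius $e^{-c_0N}$ at a point $z_0$ with $|z_0|\le c_0N$, the function $y\mapsto\Phi(Gy)$ on $\{-1,1\}^N$ has threshold degree greater than $c_0N$.*

*Proof.* Let $M=\lfloor2^{-K-1}N\rfloor$. Except with probability $e^{-\Omega(N)}$, at least $2M$ columns lie in $[-1,1]^K$, and the squares of all entries sum to at most $2KN$.

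Let $W$ consist of the first $M$ such columns and $W'$ of the next $M$. Given their positions, both are distributed as in Section 3.1. So we may assume that the rounding $V$ of $W$ satisfies (i) and (ii). By the proof of (i), we may also assume $W'W'^T\succeq(M/4)I$.

We first move the corner near the origin. For small $c_0$, the vector $y'=W'^T(W'W'^T)^{-1}z_0$ has entries in $[-1,1]$. Give the variables outside $W$ independent random signs, with means $y'$ on $W'$ and mean 0 elsewhere. Their contribution to $Gy$ has mean $z_0$ and total variance at most $2KN$. Fix signs for which it lies within $\sqrt{2KN}$ of $z_0$.

The restricted function is $\Phi'(Wy)$, where $\Phi'$ is a translate of $\Phi$ with its corner at a point $z_1$ satisfying $|z_1|\le\sqrt{2KN}$. Choose $z_*\in\Lambda$ with $\|z_*-z_1\|_\infty\le\gamma$. Then $|z_*|\le R\sqrt M$ for some $R=R(K)$.

Let $L=2^{\lfloor\kappa M\rfloor}-1$. For odd $j_1,j_2\in[-L,L]$, put
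$$z(j_1,j_2)=z_*+2M\gamma\,(j_1,j_2,0,\dots,0)\in\Lambda .$$
Suppose $y\in X_{z(j_1,j_2)}$. Then $Wy-z_1$ differs from $2M\gamma(j_1,j_2,0,\dots,0)$ by at most $M\gamma/2+\gamma<2M\gamma$ in each coordinate. Its first two coordinates therefore have the signs of $j_1$ and $j_2$. Also, for small $c_0$,
$$\|Wy-z_1\|_\infty<2M\gamma(L+1)\le2^{-\kappa M}\le e^{-c_0N}.$$
Hence $\Phi'(Wy)=\psi(\operatorname{sign}j_1,\operatorname{sign}j_2)$ on the whole level set. The same estimate shows that Theorem 2 applies to $z(j_1,j_2)$.

Suppose $p$ has degree $d\le D$ and $\Phi'(Wy)\,p(y)>0$ on the cube. By Theorem 2, $q(j_1,j_2)=\mathbb E_{\pi_{z(j_1,j_2)}}p$ is a polynomial of degree at most $d$, and it has the sign pattern $\psi$. The Result in Section 2.2 gives $d=\Omega(\log L)=\Omega(N)$. Since also $D=\Omega(N)$, and restriction cannot increase the threshold degree, the theorem follows. ∎

### 3.4 The corner created by the interpose bit

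We now prove the lower bound in Theorem 1. The plan is to cover the challenges evenly by small cubes, on most of which every LTF of low order makes a mistake. We group the variables with random signs, as in Peres's proof of the noise stability of halfspaces [12].

If $t\ge n+2-t$, let $J=\{2,\dots,t-1\}$ and $(Y_j,Z_j)=(A_j,B_j)$. Otherwise let $J=\{t+1,\dots,n\}$ and $(Y_j,Z_j)=(B_j,A_j)$. In both cases $|J|\ge n/3$, and $Z_j$ has $\tau$ weights and involves no variable in $J$.

Let $N\le n/3$ be large. Choose $N$ disjoint groups in $J$, each of size $\nu=\lfloor|J|/N\rfloor\ge n/(6N)$. For $\sigma\in\{-1,1\}^n$ and $y\in\{-1,1\}^N$, define $x(\sigma,y)$ by setting $x_l=\sigma_ly_k$ for $l$ in group $k$, and $x_l=\sigma_l$ outside the groups. Put $f_\sigma(y)=f(x(\sigma,y))$.

Fix $\sigma$ and let $K=k_u+k_l$. List the forms $U_j/\sqrt\nu$ and $Y_j/\sqrt\nu$, starting with $U_1/\sqrt\nu$ and $Y_1/\sqrt\nu$. As a function of $y$, this list equals $Gy+o$. Here $G$ has independent standard Gaussian entries, and $o$ comes from the ungrouped coordinates. The $Z_j$ do not depend on $y$, so (1) expresses $f_\sigma$ as $\Phi(Gy)$.

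Let $z_0\in\mathbb R^K$ be the argument of $\Phi$ that corresponds to
$$U_1=0,\qquad Y_1=-Z_1,\qquad\text{and}\qquad U_j=\sqrt\nu,\quad Y_j=|Z_j|+\sqrt\nu\quad\text{for }j\ge2 .$$
Consider $z_0+u$ with $\|u\|_\infty<\min(1,|Z_1|/\sqrt\nu)$. There $s=\operatorname{sign}u_1$, and each factor of (1) with $j\ge2$ depends only on $s$. The first factor behaves as follows.

- When $s=1$, it is $\operatorname{sign}(A_1+B_1)=\operatorname{sign}u_2$.
- When $s=-1$, it is the sign of $B_1-A_1=\pm(2Z_1-\sqrt\nu\,u_2)$, which is constant in this range.

Thus the two quadrants with $u_1>0$ have different responses, while the two with $u_1<0$ have the same response. This is a corner.

We check its location and radius. The coordinates of $o$ and the numbers $Z_j/\sqrt\nu$ are centred Gaussians of variance at most $(n+2)/\nu\le8N$. So $|z_0|\le c_0N$ except with probability $e^{-\Omega(N)}$. Also, $Z_1$ has variance at least $\tau/2$, so
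$$\Pr\big[|Z_1|<\sqrt\nu\,e^{-c_0N}\big]\le2\sqrt{n/\tau}\,e^{-c_0N}.$$

Theorem 3 holds for all $\Phi$ at once. It follows that $f_\sigma$ has threshold degree greater than $c_0N$, except with probability $O(\sqrt{n/\tau}\,e^{-c_1N})$ over the chip, for a constant $c_1>0$.

Call a chip *$N$-good* if at least half of the functions $f_\sigma$ have threshold degree greater than $c_0N$. By Markov's inequality, a chip fails to be $N$-good with probability $O(\sqrt{n/\tau}\,e^{-c_1N})$. Put $N_1=\lceil C_1\log(n/(\tau\delta))\rceil$ for a large constant $C_1$. By a union bound, with probability at least $1-\delta/2$ the chip is $N$-good for all $N_1\le N\le n/3$.

Fix such a chip and a polynomial $p$ of degree at most $d\le cn$. Let $N=\max(N_1,\lceil d/c_0\rceil)$, which is at most $n/3$ when $c$ is small. The polynomial $p(x(\sigma,y))$ has degree at most $d\le c_0N$ in $y$. So for at least half of all $\sigma$, its sign is wrong at one or more of the $2^N$ points $y$. For uniform $\sigma$ and $y$, the point $x(\sigma,y)$ is uniform. Therefore
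$$\operatorname{err}_d(f)\ge2^{-N-1}\ge(\delta\tau/n)^C\,2^{-Cd}.$$

### 3.5 An LTF with matching error

The upper bound uses Newman's rational approximation [10], in the manner of [1, 7]. For positive integers $r$ and $T$, let
$$P(u)=\prod_{j=0}^{T}(u+2^j)^{2r},\qquad S(u)=\frac{P(u)-P(-u)}{P(u)+P(-u)}.$$
The denominator is positive. If $1\le u\le2^T$, every ratio $|u-2^j|/(u+2^j)$ is at most 1, and one of them is at most $1/3$. Since $S$ is odd, $|S(u)-\operatorname{sign}u|\le2\cdot9^{-r}$ for $1\le|u|\le2^T$.

By (1), $f$ is a fixed multilinear polynomial $\Psi$ in the signs of the $k_u+2k_l$ forms $U_j$ and $B_j\pm A_j$. Fix $r$ so that moving each of these signs by at most $2\cdot9^{-r}$ changes $\Psi$ by less than 1.

Replace the sign of each form $E$ by $S(2^{T/2}E/\sqrt n)$, and multiply by all the denominators. The result is a polynomial of degree $O(T)$. It has the sign of $f$ whenever every form satisfies
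$$2^{-T/2}\le|E(x)|/\sqrt n\le2^{T/2}.$$

Let $e_T$ be the fraction of challenges that violate this condition. For fixed $x$, each form is Gaussian with variance $n$ or $n+1$, so $\mathbb E\,e_T=O(2^{-T/2})$. Apply Markov's inequality to $\sum_T2^{T/4}e_T$. With probability at least $1-\delta/2$, we have $e_T=O(2^{-T/4}/\delta)$ for all $T$.

Taking $T$ proportional to $d$ gives $\operatorname{err}_d(f)\le(C/\delta)2^{-cd}$. For bounded $d$ this holds trivially once $C$ is large. This completes the proof of Theorem 1. ∎

### 3.6 Number of features

In this section $k_u,k_l$ are fixed and $n$ is large. The first corollary follows by solving the two inequalities of Theorem 1 for $d$.

**Corollary 1.** *Fix $\delta\in(0,1/2]$ and suppose $\tau\ge n/4$. There are constants $\epsilon_0,c'>0$ such that a Gaussian iPUF has the following property with probability at least $1-\delta$. For every $\epsilon\in[2^{-c'n},\epsilon_0]$, the least order of an LTF with error at most $\epsilon$ is $\Theta(\log(1/\epsilon))$.*

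So no fixed order suffices for every accuracy, whatever the number of challenge-response pairs. At $\epsilon=1/n$, the required tensor already has $n^{\Theta(\log n)}$ distinct coordinates.

The analysis in [4] uses discretized delays. Let $f_m$ be the iPUF obtained by replacing each weight $w$ by the integer nearest to $mw$.

**Corollary 2.** *Let $f$ be a Gaussian iPUF with $\tau\ge n/4$, and let $n\le m\le2^n$. With probability $1-m^{-\Omega(1)}$, the threshold degree of $f_m$ is $\Theta(\log m)$.*

*Proof.* We have $f_m(x)=f(x)$ unless one of the forms $U_j$, $B_j\pm A_j$ is at most $(n+2)/(2m)$ in absolute value. For fixed $x$, this has probability $O(m^{-1/2})$. So, except with probability $O(m^{-1/4})$, the two functions differ on at most an $m^{-1/4}$ fraction of challenges.

Apply Theorem 1 with $\delta=m^{-\zeta}$ for a small constant $\zeta>0$. It gives $\operatorname{err}_d(f)>m^{-1/4}$ for $d\le\zeta\log_2m$. Hence $\operatorname{err}_d(f_m)>0$ for these $d$.

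For the upper bound, all weights of $f$ have size at most $n$, except with probability $e^{-\Omega(n^2)}$. Each integer form $E$ of $f_m$ has the sign of $2E+1$, and then $1\le|2E+1|\le m^4$. The construction of Section 3.5, applied with $S(2E+1)$ and $T=\lceil4\log_2m\rceil$, is therefore exact. ∎

The same argument classifies all ways of combining a fixed number of independent chains.

**Corollary 3.** *Fix $F:\{-1,1\}^K\to\{-1,1\}$, and let $f$ be $F$ applied to the responses of $K$ independent Gaussian chains. If $F$ is, up to sign, the product of a subset of its inputs, then $f$ has threshold degree at most $K$. Otherwise $f$ satisfies the conclusions of Theorem 1, with $\tau/n$ replaced by 1 and constants depending on $K$.*

*Proof.* In the first case, multiply the corresponding forms, which almost surely have no zero on the cube.

In the second case, $F$ has a two-dimensional face on which its four values have product $-1$. Otherwise the effect of flipping any one input would not depend on the other inputs, and $F$ would be a signed product. On that face $F$ is an AND pattern.

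Repeat Section 3.4 with $J=\{2,\dots,n\}$. Set the two forms that vary on the face to 0, and set the others to $\pm\sqrt\nu$ as the face prescribes. This gives a corner of radius 1. Section 3.5 applies with $\Psi=F$. ∎

This proof is unchanged if the end weights have variance 1 or the constant term is absent. Taking $F$ to be AND gives the stated bounds for the intersection of two random Gaussian halfspaces.

## 4 Conclusion

We determined how far the tensor LTF model of the Interpose PUF can be pushed, for Gaussian delays, uniform challenges and a fixed number of chains. With a central interpose bit, a small error $\epsilon\ge2^{-c'n}$ takes order $\Theta(\log(1/\epsilon))$ on a typical chip. At any position, exact representation takes order $\Theta(n)$ on almost every chip. An XOR PUF needs only constant order, and the difference comes from the corner that the interpose bit creates.

These are bounds on representation, and they do not bound the running time of general learners. We have not determined the constants in the exponents or their dependence on $k_u$ and $k_l$.
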